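# Sharp Worst-Case Rates for the Separation-Sufficiency Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Separation and sufficiency are two basic criteria of group fairness that can rarely be met together. Benger and Ligett proved that their relaxations trade off along a convex, nonincreasing curve whenever the protected attribute is independent of the label given the data. We determine how fast this curve must fall, uniformly in the number of groups and feature values. All variables are finite, the label takes $d+1$ values, and deviations are measured by mutual information unless stated otherwise.

When the attribute is a function of the data, the curve falls exponentially from every one of its points: allowing $t$ more nats of deviation from separation multiplies the optimal deviation from sufficiency by at most $e^{-t/(\kappa d)}$. The constant $\kappa\approx0.58$, defined through the Poisson distribution, is optimal for every $d$. Under conditional independence alone this law fails. For fixed $d$ and an initial disparity $\varepsilon\to0$, the worst-case curve is asymptotically the straight line from $(0,\varepsilon)$ to $(\frac d2\log\frac1\varepsilon,0)$. Under the same assumption, we also find the order of the worst-case curve for total variation and $\chi^2$-divergence.

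**Keywords and phrases** Algorithmic fairness, sufficiency-separation tradeoff, strong data processing, information bottleneck

## 1 Introduction

Risk scores guide decisions about credit, medical care and bail, and those who design them are often asked to satisfy several notions of fairness at once. Two such notions relate a predictor $R$, computed from data $X$, to a true label $Y$ and a protected attribute $A$.

*Separation* asks that $R\perp A\mid Y$: people with the same true label should be scored alike in every group.

*Sufficiency* asks that $Y\perp A\mid R$: a score should mean the same thing in every group.

Chouldechova [7] and Kleinberg, Mullainathan and Raghavan [14] showed that for binary labels the two conflict outside degenerate cases. Benger and Ligett [3] turned this impossibility into a tradeoff. They measured the violation of each criterion by a conditional information, and studied the least violation of sufficiency at each violation of separation. Their tradeoff theorem [3, Theorem 14] says that if $A\perp Y\mid X$, this curve is convex and nonincreasing, and reaches zero.

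The theorem does not say how much sufficiency a given concession in separation buys. The bound it supplies is the chord from $(0,I(A;Y))$ to $(I(A;X|Y),0)$, and the second endpoint can be arbitrarily far away when there are many groups, as with intersectional attributes. We show that the rate of exchange is controlled by the number of labels. It also depends strongly on whether the predictor can see the attribute.

### 1.1 Our contribution

Let all variables be finite, let $Y$ take $d+1$ values, and let $\varphi(\xi)$ be the least value of $I(A;Y|R)$ among predictors with $I(A;R|Y)\le\xi$.

**An exponential law.** If $A$ is a function of $X$, we strengthen "nonincreasing" to

$$\varphi(\xi+t)\le e^{-t/(\kappa d)}\,\varphi(\xi)\qquad\text{for all }\xi,t\ge0,$$

where $\kappa=\sup_{\mu>0}\mathbb E[N\log(N/\mu)]$ with $N\sim\mathrm{Poisson}(\mu)$. For no $d$ can $\kappa$ be lowered. We also prove the bound $260\,e^{-2t/d}\varphi(\xi)$, whose exponent is optimal as $t\to\infty$ (Theorem 10). The main tool is a sharp inequality between mutual information and the strong data processing constant (Theorem 6).

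**Arbitrary data.** With no assumption on the joint distribution, $\varphi(\xi)$ exceeds its minimum by at most $e^{-\xi/(\kappa d)}I(X;Y)$. This follows from a guarantee for post-processing that does not use $A$ (Theorem 11).

**A linear law.** Under the hypothesis $A\perp Y\mid X$ of [3], for fixed $d$ and $I(A;Y)=\varepsilon\to0$, the largest possible value of $\varphi(\tau\frac d2\log\frac1\varepsilon)$ is $(1-\tau+o(1))\varepsilon$ for $\tau\in[0,1]$ (Theorem 12). When $A$ is a function of $X$, the same quantity is at most $260\,\varepsilon^{1+\tau}$. So hiding the attribute can be costly even when it adds nothing to the prediction of the label.

**Other divergences.** Under $A\perp Y\mid X$, we find the worst-case curve, up to factors depending on $d$, for all three divergences that [3] uses as examples (Theorem 13).

### 1.2 Related Work

Hamman and Dutta [11] studied the same information measures through partial information decomposition. Following [3], Benger and Ligett [4] characterized the sufficient binary classifiers obtainable from group-calibrated scores and found the one closest to separation. Elzayn and Goldin [9] gave an identity linking signed violations of the two criteria for calibrated scores, and Xu [19] studied the frontier between separation and utility. Our question is the rate at which the whole separation-sufficiency curve falls.

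When $A=X$, the curve is a reparametrization of the information bottleneck [18], and the closest quantitative results concern quantization. Kartowsky and Tal [13] showed that $k$ outputs suffice to lose only $O_d(k^{-2/d})$ of the information about $Y$, and Tal [17] gave a matching lower bound. The additive estimate $\varphi(\xi)=O_d(e^{-2\xi/d})$ under $A\perp Y\mid X$ follows from [13] by data processing, and we do not claim it as new. It says nothing until it drops below $I(A;Y)$. Bhatt, Nazer, Ordentlich and Polyanskiy [6] studied the multiplicative loss, and showed that no fixed number of outputs retains a fixed fraction of the information, even for binary $Y$. Our multiplicative law is possible because the budget constrains information and not the number of outputs.

The strong data processing constant $s^*$ goes back to Ahlswede and Gács [1]. We use its description by Anantharam, Gohari, Kamath and Nair [2]. The standard comparison with maximal correlation gives $I(A;Y)\le d\,s^*$, which in our argument would yield the exponential law with $1$ in place of $\kappa$. Guo [10] gives a sharp bound on mutual information in terms of $s^*$ when both variables are binary. We need a bound in which $A$ has arbitrarily many values.

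## 2 Preliminaries

We work in the model of [3]. The variables $X,Y,A$ are finite and have an arbitrary joint distribution. A *predictor* is a finite variable $R$ such that $(A,Y)\to X\to R$ is a Markov chain.

### 2.1 The Relaxed Criteria and Their Tradeoff

For an $f$-divergence $D_f$, write $I_f(U;V|W)=\mathbb E_W D_f[P(U,V|W)\,\|\,P(U|W)P(V|W)]$.

▶ **Definition 1** (Deviations [3]). *The deviations of $R$ from separation and from sufficiency are*
$$\Delta_{\rm sep}(R):=I_f(A;R|Y),\qquad \Delta_{\rm suff}(R):=I_f(A;Y|R).$$

▶ **Definition 2** (The budgeted curve). *For $\xi\ge0$, let*
$$\varphi(\xi):=\inf\{\Delta_{\rm suff}(R)\mid \Delta_{\rm sep}(R)\le\xi\},\qquad \varphi_\infty:=\inf_\xi\varphi(\xi).$$

Except in Section 4.4 and Appendix C, the deviations are defined by Kullback-Leibler (KL) divergence, so they are conditional mutual informations. In this case $\varphi_\infty$ is the intrinsic information of Maurer and Wolf [15].

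▶ **Proposition 3** ([3, Lemma 10, Theorems 12 and 14]). *The set of pairs $(\Delta_{\rm sep}(R),\Delta_{\rm suff}(R))$ is convex and compact. If $A\perp Y\mid X$, its lower boundary $\Phi$, defined on $[0,I(A;X|Y)]$, is convex, nonincreasing, and reaches zero.*

Hence the infima in Definition 2 are attained, and $\varphi$ is continuous, convex and nonincreasing. If $A\perp Y\mid X$, then $\varphi_\infty=0$ and $\varphi=\Phi$ on the domain of $\Phi$. The constant predictor shows that $\varphi(0)\le I(A;Y)$.

### 2.2 Notation

Logarithms are natural, $D$ denotes KL divergence, $m=|\mathcal Y|\ge2$, and $d=m-1$. Constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $d$. We use the chain rule, data processing, Pinsker's inequality, and the Gibbs variational principle [8, 16]:
$$\log\mathbb E_Q\,e^{g}=\max_P\{\mathbb E_P\,g-D[P\|Q]\}.\tag{1}$$

## 3 Trading Separation for Sufficiency

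This section concerns a pair $(A,Y)$ and a variable $U$ generated from $A$. We give two ways to make $I(A;Y|U)$ small while controlling $I(A;U|Y)$, one for small steps and one for large steps. Throughout, $S_y:=P(y|A)$ is the random posterior and $p_y:=\mathbb E S_y$. Thus $I(A;Y)=\mathbb E\,D[S\|p]$.

### 3.1 Small Steps: A Sharp Information Inequality

▶ **Definition 4** (The Poisson constant). *For $N\sim\mathrm{Poisson}(\mu)$, let $\beta(\mu):=\mathbb E[N\log(N/\mu)]$. Define $\kappa:=\sup_{\mu>0}\beta(\mu)$.*

Since $\log z\le z-1$, we have $\kappa\le1$, and $\kappa\ge\beta(1)>0.57$. Numerically, $\kappa\approx0.5802$, attained near $\mu=1.34$. The proofs do not use this numerical value.

Suppose that $I(A;Y)>0$. The *strong data processing constant* is
$$s^*:=\sup\left\{\frac{I(U;Y)}{I(U;A)}\ \middle|\ U\text{ finite},\ U\to A\to Y,\ I(U;A)>0\right\}\in(0,1].$$
As shown in [2], every distribution $Q$ on the support of $A$, with induced label distribution $Q_Y$, satisfies
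$$D[Q_Y\|p]\le s^*D[Q\|P(A)].\tag{2}$$
To see this, take $U\sim\mathrm{Ber}(\lambda)$ with $P(A|U=1)=Q$ and let $\lambda\to0$.

We will bound the Laplace transform of $S_y/s^*$ by that of a binomial variable with $1/s^*$ trials. This number need not be an integer. The next lemma, proved in Appendix A, compares such a transform with the Poisson one.

▶ **Lemma 5.** *Let $n>1$ be real, $p\in(0,1)$, $\mu=np$ and $u\in[0,1)$. Then*
$$(1-pu)^n-(1-u)^\mu\le\frac{n(1-p)}{n-1}\left[e^{-\mu u}-(1-u)^\mu\right].$$

▶ **Theorem 6.** *If $Y$ takes at most $d+1$ values and $I(A;Y)>0$, then*
$$\left(\frac1{s^*}-1\right)I(A;Y)\le\kappa d.$$

**Proof.** Put $n=1/s^*$. We may assume that $n>1$ and discard labels of probability zero. Fix a label $y$ and $t>0$, and put $u=1-e^{-t}$. By (1), (2), and (1) again,
$$\begin{aligned}
\log\mathbb E\,e^{-tnS_y}&=\max_Q\{-tn\,Q_Y(y)-D[Q\|P(A)]\}\\
&\le n\max_q\{-tq_y-D[q\|p]\}=n\log(1-p_yu).
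\end{aligned}\tag{3}$$

We convert this bound using a standard integral representation. For $z\ge0$ and $\mu>0$, Taylor's formula gives
$$\frac{e^{-tz}-e^{-t\mu}+t(z-\mu)e^{-t\mu}}{t^2}=\int_\mu^z(z-x)e^{-tx}\,dx\ge0.$$
The integral of the right side over $t>0$ is $z\log(z/\mu)-z+\mu$. By Tonelli's theorem, every $Z\ge0$ with mean $\mu$ therefore satisfies
$$\mathbb E\left[Z\log\frac Z\mu\right]=\int_0^\infty\frac{\mathbb E\,e^{-tZ}-e^{-t\mu}}{t^2}\,dt.\tag{4}$$

Take $Z=nS_y$ and $\mu=np_y$. We have $e^{-t\mu}=(1-u)^\mu$, and a Poisson variable with mean $\mu$ has Laplace transform $e^{-\mu u}$. Apply (3) and Lemma 5 inside (4), and then use (4) for the Poisson variable. This gives
$$n\,\mathbb E\left[S_y\log\frac{S_y}{p_y}\right]\le\frac{n(1-p_y)}{n-1}\,\beta(np_y).$$
Summing over $y$, we get $(n-1)I(A;Y)\le\kappa\sum_y(1-p_y)\le\kappa d$. ◀

The example in the proof of Theorem 10 shows that $\kappa d$ cannot be lowered.

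▶ **Corollary 7** (A small step). *Let $K>\kappa d$. For every sufficiently small $\lambda>0$ there is a finite $U$ with $U\to A\to Y$ such that*
$$I(A;U|Y)\le K\lambda,\qquad I(A;Y|U)=(1-\lambda)I(A;Y).$$

**Proof.** Write $I=I(A;Y)$. If $I=0$, take $U$ constant. Otherwise, note that the Markov condition gives
$$I(A;U|Y)=I(U;A)-I(U;Y),\qquad I(A;Y|U)=I-I(U;Y).\tag{5}$$
So the infimum of $I(A;U|Y)/I(U;Y)$ is $1/s^*-1$, which is less than $K/I$ by Theorem 6. Choose $U_0$ with $I(U_0;Y)>0$ and ratio below $K/I$. Let $U$ equal $U_0$ with probability $\lambda I/I(U_0;Y)$, independently of everything else, and an erasure symbol otherwise. Both $I(U_0;Y)$ and $I(A;U_0|Y)$ are multiplied by this probability, which proves the claim. ◀

### 3.2 Large Steps: Quantizing the Posterior

For large steps we round the square root of the posterior, a familiar device in the quantization of distributions.

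▶ **Lemma 8.** *Let $h>0$ and $U_y=\lfloor\sqrt{S_y}/h\rfloor$. For any fixed label $y_0$, the vector $U=(U_y)_y$ is determined by the $d$ differences $U_y-U_{y_0}$. Moreover,*
$$I(A;Y|U)\le I_{\chi^2}(A;Y|U)\le mh^2.$$

**Proof.** If two distinct values of $U$ had the same differences, one would exceed the other in every coordinate. The same would hold for the corresponding posteriors, which is impossible since both sum to one.

Given $U$, the variable $S_y$ lies in an interval $[a^2,b^2]$ with $0\le a\le b\le a+h$. If its conditional mean is $q$, its conditional variance is at most $(b^2-q)(q-a^2)\le q(b-a)^2$, by the inequality of Bhatia and Davis [5] and $q^2+a^2b^2\ge2abq$. Hence
$$I_{\chi^2}(A;Y|U)=\sum_y\mathbb E\,\frac{\operatorname{Var}(S_y|U)}{\mathbb E[S_y|U]}\le mh^2,$$
with $0/0=0$. KL divergence is at most $\chi^2$-divergence. ◀

▶ **Corollary 9** (A large step). *For every $t\ge0$ there is a function $U$ of $A$ with $H(U)\le t$ and $I(A;Y|U)\le260\,e^{-2t/d}I(A;Y)$.*

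**Proof.** Put $I=I(A;Y)$ and $\lambda=260\,e^{-2t/d}$. If $I=0$ or $\lambda\ge1$, take $U$ constant. Otherwise use Lemma 8 with $mh^2=\lambda I$. It remains to bound $H(U)$.

Let $v_y=\operatorname{Var}\sqrt{S_y}$. Comparing KL divergence with Hellinger distance gives
$$\sum_yv_y\le\mathbb E\sum_y\left(\sqrt{S_y}-\sqrt{p_y}\right)^2\le I.$$
Choose $y_0$ to minimize $v_y$. Rounding increases a standard deviation by at most $\frac12$, so
$$\operatorname{Var}(U_y-U_{y_0})\le\left(2\sqrt{v_y}/h+1\right)^2\le6v_y/h^2+3.$$
An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$ [8]. Summing over the $d$ differences and using concavity and $m\le2d$,
$$H(U)\le\frac d2\log\left(2\pi e\left(\frac{6I}{dh^2}+\frac{37}{12}\right)\right)\le\frac d2\log\left(\frac{2\pi e}{\lambda}\cdot\frac{181}{12}\right)\le\frac d2\log\frac{260}\lambda=t.\qquad◀$$

## 4 Main Results

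We can now address the following question:

*How much sufficiency is guaranteed in return for a given amount of separation, however many groups there are?*

The answer is expressed through the function
$$\Gamma(t):=\min\left\{e^{-t/(\kappa d)},\ 260\,e^{-2t/d}\right\}.$$

### 4.1 The Tradeoff Is Exponential When the Attribute Is in the Data

We first suppose that group membership can be read off the data, as in the literature on multicalibration [12]. Any predictor can then be refined, one output at a time, by the steps of Section 3.

▶ **Theorem 10** (The exponential law). *Let $X,Y,A$ be finite, let $Y$ take $d+1$ values, and suppose that $A$ is a function of $X$. Then, for all $\xi,t\ge0$,*
$$\varphi(\xi+t)\le\Gamma(t)\,\varphi(\xi).$$
*In particular, $e^{\xi/(\kappa d)}\varphi(\xi)$ is nonincreasing. For every $d$, the statement becomes false if $\kappa$ is replaced by a smaller positive number. It also becomes false if $260\,e^{-2t/d}$ is replaced by $Ce^{-at/d}$ with any $a>2$ and any constant $C$.*

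**Proof.** Let $R$ attain $\varphi(\xi)$. Suppose that for each output $r$ we choose a channel from $A$ to a finite variable $U$. Since $A$ is a function of $X$, the pair $(R,U)$ is a predictor. Given $R=r$, the chain $U\to A\to Y$ is Markov, and
$$\Delta_{\rm sep}(R,U)=\Delta_{\rm sep}(R)+I(A;U|Y,R),\qquad\Delta_{\rm suff}(R,U)=I(A;Y|U,R).\tag{6}$$

Apply Corollary 9 to each distribution $P(A,Y|r)$. Then $I(A;U|Y,R)\le H(U|R)\le t$, and (6) gives $\varphi(\xi+t)\le260\,e^{-2t/d}\varphi(\xi)$.

Next fix $K>\kappa d$ and apply Corollary 7 to each $P(A,Y|r)$. There are finitely many outputs, so every sufficiently small $\lambda$ works for all of them. By (6),
$$\varphi(\xi+K\lambda)\le(1-\lambda)\varphi(\xi)\le e^{-\lambda}\varphi(\xi).$$
Thus the continuous function $g(\xi)=e^{\xi/K}\varphi(\xi)$ satisfies $g(\xi')\le g(\xi)$ for all $\xi'$ in a right neighborhood of each $\xi$. Such a function is nonincreasing. Letting $K\downarrow\kappa d$ completes the proof of the bound.

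To show that $\kappa$ is optimal, fix $\mu>0$ and an integer $n>\max\{1,d\mu\}$. Let $Z_1,\dots,Z_n$ be independent labels with distribution
$$p=(\mu/n,\dots,\mu/n,\,1-d\mu/n).$$
Set $X=A=(Z_1,\dots,Z_n)$ and $Y=Z_J$, where $J$ is an independent uniform index. By independence of the $Z_j$, every predictor satisfies
$$I(R;Y)\le I(R;Y|J)=\frac1n\sum_jI(R;Z_j)\le\frac1nI(R;A).$$
By (5), $\Delta_{\rm sep}(R)\ge(n-1)I(R;Y)$. Therefore $\varphi(0)=I(A;Y)$ and
$$\varphi(t)\ge I(A;Y)-\frac t{n-1}.$$
If $\varphi(t)\le e^{-t/K}\varphi(0)$ for all $t$, comparing slopes at zero gives $K\ge(n-1)I(A;Y)$.

Let $N_y$ count the occurrences of $y$ among the $Z_j$. Then
$$nI(A;Y)=\sum_y\mathbb E\left[N_y\log\frac{N_y}{np_y}\right],$$
and every term is nonnegative. For the first $d$ labels, $N_y$ converges in distribution to $\mathrm{Poisson}(\mu)$. The function $z\log(z/\mu)$ is bounded below, so Fatou's lemma gives $\liminf_n(n-1)I(A;Y)\ge d\beta(\mu)$. A constant $K$ valid for all distributions must therefore be at least $\kappa d$.

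Finally, Theorem 13 below provides, for each $t$, a distribution with $A=X$ and $\varphi(t)=\Omega(e^{-2t/d})$. Since $\varphi(0)\le\log m$, no exponent $a>2$ is possible. ◀

For a binary label, every additional $\kappa\approx0.58$ bits of deviation from separation cut the optimal deviation from sufficiency by at least half. This holds for every starting point, number of groups and initial disparity.

### 4.2 Post-Processing and Arbitrary Data

The previous theorem can be applied with a representation in the role of the attribute. The result is a guarantee that needs no access to $A$ and also controls predictive performance.

▶ **Theorem 11** (Post-processing). *Let $X,Y,A$ be any finite variables, with $Y$ taking $d+1$ values. For every predictor $T$ and every $\xi\ge0$, there is a post-processing $R$ of $T$, whose channel depends only on $P(T,Y)$ and $\xi$, such that*

1. $\Delta_{\rm sep}(R)\le\xi$;
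2. $\Delta_{\rm suff}(R)\le\Delta_{\rm suff}(T)+\Gamma(\xi)I(T;Y)$;
3. $I(R;Y)\ge(1-\Gamma(\xi))I(T;Y)$.

*Consequently,*
$$\varphi(\xi)-\varphi_\infty\le\Gamma(\xi)\,I(X;Y)\le\Gamma(\xi)\log m.\tag{7}$$

**Proof.** Apply Theorem 10 with $T$ as both the data and the attribute. It gives a channel from $T$ to $R$ with
$$I(T;R|Y)\le\xi,\qquad I(T;Y|R)\le\Gamma(\xi)I(T;Y).$$
Statement 1 follows by data processing. Statement 2 follows from
$$I(A;Y|R)\le I(A,T;Y|R)=I(T;Y|R)+I(A;Y|T),$$
and statement 3 from $I(T;Y|R)=I(T;Y)-I(R;Y)$. For (7), choose $T$ attaining $\varphi_\infty$ and use $I(T;Y)\le I(X;Y)$. ◀

Taking $T=X$ gives a single predictor that meets these bounds simultaneously for all attributes with $A\perp Y\mid X$.

### 4.3 The Tradeoff Can Be Linear When the Attribute Is Hidden

The bound (7) is proportional to $I(X;Y)$, which may be much larger than the disparity $I(A;Y)$. One might hope that Theorem 10 itself extends to every distribution with $A\perp Y\mid X$. It does not, and we can identify what replaces it.

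▶ **Theorem 12** (The linear law). *Fix $d$. For all sufficiently small $\varepsilon>0$, with $L=\log(1/\varepsilon)$, the following hold uniformly in $\tau\in[0,1]$.*

1. *For any finite $X,Y,A$ with $d+1$ labels, and any $\xi$ with $\varphi(\xi)-\varphi_\infty\le\varepsilon$,*
$$\varphi\left(\xi+\tau\tfrac d2L\right)-\varphi_\infty\le\left(1-\tau+O\left(\tfrac{\log L}L\right)\right)\varepsilon.$$

2. *There are finite $X,Y,A$ with $d+1$ labels, $A\perp Y\mid X$ and $I(A;Y)=\varepsilon$, not depending on $\tau$, for which*
$$\varphi\left(\tau\tfrac d2L\right)\ge\left(1-\tau-O\left(\tfrac{\log L}L\right)\right)\varepsilon.$$

**Proof.** Let $\psi=\varphi-\varphi_\infty$ and $t_1=\frac d2(L+\log L)$. By (7), $\psi(\xi+t_1)\le\psi(t_1)=O(\varepsilon/L)$. For $t=\tau\frac d2L$, convexity gives
$$\psi(\xi+t)\le(1-t/t_1)\,\varepsilon+O(\varepsilon/L).$$
Since $t/t_1\ge\tau-\log L/L$, statement 1 follows. Statement 2 is proved in Appendix B. ◀

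The example behind statement 2 has many groups with equal base rates, each split into two subgroups whose base rates differ slightly. A predictor can reduce the small disparity inside a group only by reweighting the group's feature values. Unless it nearly pins down the feature, such reweighting creates a larger disparity between the groups.

In this example, reducing the deviation from sufficiency to $\varepsilon/2$ costs $(\frac d4+o(1))\log\frac1\varepsilon$ in separation. Appending $A$ to the data leaves the Bayes predictor unchanged, because $A\perp Y\mid X$. Yet by Theorem 10 it lowers the cost to at most $\kappa d\log2$. Benger and Ligett [3, Corollary 16] showed that hiding an attribute can make sufficiency unattainable. Here sufficiency remains attainable, but hiding the attribute raises the cost of approaching it by an unbounded factor.

### 4.4 Other Divergences

Let $W_f(\xi)$ be the supremum of $\varphi(\xi)$, with both deviations defined by $D_f$, over all finite $X,Y,A$ with $d+1$ labels and $A\perp Y\mid X$. Total variation (TV) is of particular interest because of its link to multicalibration error [3, Proposition 8].

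▶ **Theorem 13.** *With constants depending only on $d$,*
$$W_{\rm KL}(\xi)=\Theta\left(e^{-2\xi/d}\right),\qquad W_{\chi^2}(\xi)=\Theta\left((1+\xi)^{-2/d}\right)\qquad(\xi\ge0),$$
$$W_{\rm TV}(\xi)=\Theta\left((1-\xi)^{1+1/d}\right)\qquad(0\le\xi\le1).$$
*The lower bounds already hold with $A=X$.*

The proof is in Appendix C.

## 5 Discussion

With deviations measured by mutual information, a predictor that sees the protected attribute is guaranteed a fixed proportional gain in sufficiency for each unit of separation it gives up. A predictor that does not see it may face a nearly straight frontier, even when the attribute is redundant for predicting the label.

These are worst-case statements, and the examples that show sharpness use a growing number of groups. Better constants may hold for a fixed small number of groups. Theorem 10 is sharp in its initial slope and in its exponent as $t\to\infty$. We do not know the exact supremum of $\varphi(\xi+t)/\varphi(\xi)$ at intermediate $t$, and we have not optimized the constant 260. Finally, the refinement argument uses the chain rule, and pointwise laws for other $f$-informations remain open.

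## References

1. R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4(6):925–939, 1976.
2. V. Anantharam, A. Gohari, S. Kamath, and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.
3. E. Benger and K. Ligett. Mapping the tradeoffs and limitations of algorithmic fairness. In *FORC*, 2025. doi:10.4230/LIPIcs.FORC.2025.19.
4. E. Benger and K. Ligett. Fair decisions from calibrated scores: Achieving optimal classification while satisfying sufficiency. In *ICML*, 2026. arXiv:2602.07285.
5. R. Bhatia and C. Davis. A better bound on the variance. *American Mathematical Monthly*, 107(4):353–357, 2000.
6. A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy. Information-distilling quantizers. arXiv:1812.03031, 2018.
7. A. Chouldechova. Fair prediction with disparate impact: A study of bias in recidivism prediction instruments. *Big Data*, 5(2):153–163, 2017.
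8. T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.
9. H. Elzayn and J. Goldin. An accounting identity for algorithmic fairness. arXiv:2601.20217, 2026.
10. Q. Guo. A sharp mutual information bound for binary pairs. arXiv:2611.02392, 2026.
11. F. Hamman and S. Dutta. A unified view of group fairness tradeoffs using partial information decomposition. In *ISIT*, pages 214–219, 2024.
12. U. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, pages 1939–1948, 2018.
13. A. Kartowsky and I. Tal. Greedy-merge degrading has optimal power-law. arXiv:1701.02119, 2017.
14. J. Kleinberg, S. Mullainathan, and M. Raghavan. Inherent trade-offs in the fair determination of risk scores. In *ITCS*, 2017.
15. U. Maurer and S. Wolf. Unconditionally secure key agreement and the intrinsic conditional information. *IEEE Transactions on Information Theory*, 45(2):499–514, 1999.
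16. Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.
17. I. Tal. On the construction of polar codes for channels with moderate input alphabet sizes. arXiv:1506.08370, 2015.
18. N. Tishby, F. C. Pereira, and W. Bialek. The information bottleneck method. arXiv:physics/0004057, 2000.
19. S. Xu. Separation-utility Pareto frontier: An information-theoretic characterization. arXiv:2602.04408, 2026.

## A Proof of Lemma 5

If $\mu\le1$, the factor $\frac{n(1-p)}{n-1}=\frac{n-\mu}{n-1}$ is at least one. The claim then follows from $(1-pu)^n\le e^{-\mu u}$ and $(1-u)^\mu\le e^{-\mu u}$.

Suppose that $\mu>1$, and put $q=\frac{\mu-1}{n-1}$. Then $0<q<p$, the factor equals $1-q$, and $(n-1)(p-q)=1-p$. The claim is equivalent to $g(u)\le g(0)$, where
$$g(u)=e^{\mu u}\left[(1-pu)^n-q(1-u)^\mu\right].$$
Differentiating,
$$g'(u)=\mu u\,e^{\mu u}\left[q(1-u)^{\mu-1}-p(1-pu)^{n-1}\right].$$
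We show that the bracket is nonpositive. Let $\delta=D[\mathrm{Ber}(q)\|\mathrm{Ber}(p)]$. By the weighted inequality of arithmetic and geometric means,
$$1-pu=(1-q)\frac{1-p}{1-q}+q\,\frac{p(1-u)}q\ge(1-u)^qe^{-\delta}.$$
Bounding KL divergence by $\chi^2$-divergence,
$$(n-1)\delta\le\frac{(n-1)(p-q)^2}{p(1-p)}=1-\frac qp\le\log\frac pq.$$
Raising the first inequality to the power $n-1$ and using the second gives $(1-pu)^{n-1}\ge\frac qp(1-u)^{\mu-1}$, as required. ◀

## B A Nearly Straight Frontier

We prove statement 2 of Theorem 12.

### B.1 The Distribution

Let $k=\lceil\varepsilon^{-1/2}\rceil$ and $G=\{1/k,2/k,\dots,1\}$. Let $\nu$ be the distribution on $G$ proportional to $u^{d-1}$, and let $\bar u$ be its mean. Then
$$u^{d-1}/k\le\nu(u)\le d\,u^{d-1}/k,\qquad\bar u\ge\tfrac12.$$
Define $(V^+,V^-,\rho)$ by assigning, for $u,v\in G$,
$$P(u,v,\rho=u)=\frac{\nu(u)\nu(v)\,v}{2\bar u},\qquad P(u,v,\rho=-v)=\frac{\nu(u)\nu(v)\,u}{2\bar u}.$$
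It follows that
$$\mathbb E[\rho\,|\,V^+,V^-]=0,\qquad P(\rho=u)=P(\rho=-u)=\nu(u)/2,\qquad P(V^+=u,V^-=v)\le2\nu(u)\nu(v).$$

Independently, let the direction $\Theta$ be uniform on $\{1\}\times G^{d-1}$. Set
$$X=\rho\,\Theta\in[-1,1]^d,\qquad B=(\Theta,V^+,V^-).$$
The data $X$ determines $\rho=X_1$ and $\Theta$. Given $(X,B)$, draw a label $Y$ and a sign $\sigma\in\{\pm1\}$ independently, with
$$P(Y=j|X)=\frac1m+\frac{X_j}{2dm}\quad(j\le d),\qquad P(\sigma=1|X)=\frac{1+\delta_\Theta\operatorname{sgn}\rho}2.$$
Label $m$ receives the remaining probability, so every label has conditional probability at least $\frac1{2m}$. The numbers $\delta_\theta\in[0,\frac12]$ are chosen below.

The attribute is $A=(B,\sigma)$. By construction $A\perp Y\mid X$. Also $B\perp Y$, since $\mathbb E[X|B]=0$.

For $b=(\theta,u,v)$, let $i_b(\lambda)$ be the mutual information between $\sigma$ and $Y$ when $X$ equals $u\theta$ with probability $\lambda$ and $-v\theta$ otherwise. Under this mixture,
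$$P(\sigma,y)-P(\sigma)P(y)=\sigma\,\delta_\theta\,\lambda(1-\lambda)\left[P(y|u\theta)-P(y|{-v\theta})\right],\tag{8}$$
and all joint probabilities are at least $\frac1{8m}$. Write
$$i_b=\sum_{\sigma,y}P(\sigma)P(y)\,\ell(z_{\sigma y}),\qquad z_{\sigma y}=\frac{P(\sigma,y)}{P(\sigma)P(y)}-1,\qquad\ell(z)=(1+z)\log(1+z)-z.$$
By (8), $z_{\sigma y}$ and its derivative in $\lambda$ are $O(\delta_\theta)$. On the relevant range $\ell(z)=O(z^2)$ and $|\ell'(z)|=O(|z|)$. Hence $i_b$ and $|i_b'|$ are $O(\delta_\theta^2)$, uniformly in $b$ and $\lambda$.

The actual mixing weight in group $b$ is $\lambda_b=v/(u+v)$. When $u,v\ge\frac12$, an event of probability at least $\frac18$, Pinsker's inequality and (8) with $y=1$ give $i_b(\lambda_b)=\Omega(\delta_\theta^2)$. By continuity, for small $\varepsilon$ we can therefore choose $\delta_\theta=O(\sqrt\varepsilon)$ so that
$$\mathbb E[i_B(\lambda_B)\mid\Theta=\theta]=\varepsilon\qquad\text{for every }\theta.\tag{9}$$
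Then $I(A;Y)=I(\sigma;Y|B)=\varepsilon$.

Finally, define $F_b(s,t)=(s+t)\,i_b\big(s/(s+t)\big)$ for $s,t\ge0$, with $F_b(0,0)=0$. Its partial derivatives are $i_b+(1-\lambda)i_b'$ and $i_b-\lambda i_b'$ at $\lambda=s/(s+t)$. So $F_b$ is $O(\varepsilon)$-Lipschitz in the $\ell_1$ norm.

### B.2 A Bound for Each Output

Conditioning on an output $r$ of a predictor multiplies the joint distribution by the density $w(X)=P(r|X)/P(r)$. For any $w\ge0$ with $\mathbb E\,w(X)=1$, write $P_w$, $\mathbb E_w$ and $I_w$ for quantities under the reweighted distribution. Let $D_w=D[P_w(B)\|P(B)]$. We claim that, uniformly in $w$,
$$I_w(A;Y)\ge\varepsilon\left(1-\frac{2D_w}{dL}-O\left(\frac{\log L}L\right)\right).\tag{10}$$

This claim implies the theorem. The average of the left side over $r$ is $\Delta_{\rm suff}(R)$. Since $B\perp Y$, the average of $D_w$ is
$$I(B;R)\le I(B;R,Y)=I(B;R|Y)\le\Delta_{\rm sep}(R).$$

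To prove (10), we may assume that $I_w(A;Y)\le\varepsilon$. Let $c=\mathbb E_wX$ and $\eta=L\sqrt\varepsilon\ge1/k$. Since $I_w(B;Y)\le\varepsilon$ and the label probabilities are affine in $X$, Pinsker's inequality gives
$$\mathbb E_w\big\|\mathbb E_w[X|B]-c\big\|_\infty=O(\sqrt\varepsilon).\tag{11}$$

**Step 1: Away from $c_1$, the weight is nearly constant in each direction.** We find numbers $\alpha_\theta\ge0$, with $\bar\alpha:=\mathbb E\,\alpha_\Theta\le8$, such that
$$\mathbb E\left[|w(X)-\alpha_\Theta|\,\mathbf 1\{|\rho-c_1|>\eta\}\right]=O(1/L).\tag{12}$$
This step uses only (11) and the law of $(B,\rho)$. That law is invariant under exchanging $V^+$ with $V^-$ and negating $\rho$, so we may assume that $c_1\ge0$.

Put $g_\theta(x)=w(x\theta)(x-c_1)/x$ for $x\in G\cup(-G)$. Let $\tilde u,\tilde v$ be independent draws from the distribution $u\,\nu(u)/\bar u$, independent of $\Theta$. The first coordinate of (11) reads
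$$\omega:=\sum_b\Big|\mathbb E\big[w(X)(\rho-c_1)\mathbf 1\{B=b\}\big]\Big|=\frac{\bar u}2\,\mathbb E\big|g_\Theta(\tilde u)-g_\Theta(-\tilde v)\big|=O(\sqrt\varepsilon).$$
Define
$$\alpha_\theta=\mathbb E\,g_\theta(-\tilde v)=\frac1{\bar u}\sum_v\nu(v)\,w(-v\theta)\,(v+c_1).$$
Then $0\le\alpha_\theta\le8\,\mathbb E[w(X)|\Theta=\theta]$, so $\bar\alpha\le8$. By Jensen's inequality, $\mathbb E|g_\Theta(\tilde u)-\alpha_\Theta|\le2\omega/\bar u$. By the triangle inequality, $\mathbb E|g_\Theta(-\tilde v)-\alpha_\Theta|\le4\omega/\bar u$. Consequently,
$$\mathbb E\big|w(X)(\rho-c_1)-\alpha_\Theta\rho\big|=\frac{\bar u}2\Big(\mathbb E|g_\Theta(\tilde u)-\alpha_\Theta|+\mathbb E|g_\Theta(-\tilde v)-\alpha_\Theta|\Big)\le3\omega.\tag{13}$$

When $0<\rho\le c_1$, the first term inside the absolute value is nonpositive. So (13) gives
$$3\omega\ge\bar\alpha\,\mathbb E\big[\rho\,\mathbf 1\{0<\rho\le c_1\}\big]\ge\frac{\bar\alpha}{2k}\sum_{u\in G,\ u\le c_1}u^d\ge\frac{\bar\alpha\,(c_1-1/k)_+^m}{2m}.$$
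Since $\bar\alpha\le8$, this yields $\bar\alpha c_1=O(\varepsilon^{1/(2m)})$.

Now write
$$(w-\alpha_\Theta)(\rho-c_1)=\big[w\,(\rho-c_1)-\alpha_\Theta\rho\big]+\alpha_\Theta c_1,$$
and divide by $|\rho-c_1|$. The atoms of $\rho$ have mass $O(1/k)$ and spacing at least $1/k$, so
$$\mathbb E\left[\frac{\mathbf 1\{|\rho-c_1|>\eta\}}{|\rho-c_1|}\right]=O(L).$$
As $\rho\perp\Theta$, the left side of (12) is at most $3\omega/\eta+O(L\bar\alpha c_1)=O(1/L)$.

**Step 2: Groups away from $c_1$ keep their disparity.** Let $\mathcal N$ be the set of $b=(\theta,u,v)$ for which $u$ or $-v$ is within $\eta$ of $c_1$. The event $B\in\mathcal N$ is independent of $\Theta$ and has probability $O(\eta)$. Outside it, $|\rho-c_1|>\eta$. So (12) gives
$$1-P_w(\mathcal N)\le\bar\alpha+O(1/L).$$
Moreover,
$$I_w(A;Y)\ge I_w(\sigma;Y|B)\ge\sum_{b\notin\mathcal N}F_b\big(w(u\theta)P(b,u\theta),\ w(-v\theta)P(b,-v\theta)\big),$$
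where $P(b,x)=P(B=b,X=x)$. Replace $w$ by $\alpha_\theta$ in this sum. By the Lipschitz bound and (12), the sum changes by $O(\varepsilon/L)$. By (9), the new sum is
$$\mathbb E\big[\alpha_\Theta\,i_B(\lambda_B)\,\mathbf 1\{B\notin\mathcal N\}\big]\ge\bar\alpha\varepsilon-O(\varepsilon\eta).$$
Hence
$$I_w(A;Y)\ge\varepsilon\big(1-P_w(\mathcal N)-O(1/L)\big).\tag{14}$$

**Step 3: Weight on the remaining groups is expensive.** Let $\mathcal N'$ be the set of $b$ for which $u\theta$ or $-v\theta$ is within $3\eta$ of $c$ in the $\ell_\infty$ norm.

By (11) and Markov's inequality, $\|\mathbb E_w[X|B]-c\|_\infty\le\eta$ except with $P_w$-probability $O(1/L)$. Suppose that $b\in\mathcal N$ satisfies this inequality. Its conditional mean has the form $z\theta$ with $|z-c_1|\le\eta$. One of $u,-v$ is then within $2\eta$ of $z$, and since $\|\theta\|_\infty=1$, we have $b\in\mathcal N'$. Thus
$$P_w(\mathcal N')\ge P_w(\mathcal N)-O(1/L).$$

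Under $P$, the set $\mathcal N'$ is small. At most $7\eta k$ values of $u$ lie within $3\eta$ of $c_1$. For each of them and each $j\ge2$, the event $|u\Theta_j-c_j|\le3\eta$ has probability at most $7\eta/u$. The same holds for $-v$. Using $\nu(u)\le d\,u^{d-1}/k$, we get
$$P(\mathcal N')\le4\cdot7\eta k\cdot\frac dk(7\eta)^{d-1}=O(\eta^d).$$
Data processing for the indicator of $\mathcal N'$ now gives
$$D_w\ge P_w(\mathcal N')\big(d\log(1/\eta)-O(1)\big)-\log2\ge\frac{dL}2P_w(\mathcal N)-O(\log L).$$
Substituting in (14) proves (10). ◀

## C Proof of Theorem 13

**Upper bounds.** The KL bound is (7). For the other two, if $A\perp Y\mid X$, data processing gives
$$I_f(A;R|Y)\le I_f(X;R|Y),\qquad I_f(A;Y|R)\le I_f(X;Y|R).$$
So we may assume that $A=X$. Write $S_x=P(Y|x)$, and let $U$ be given by Lemma 8 with $h=1/k$ for an integer $k\ge1$. Each of its $d$ differences lies in $[-k,k]$, so $U$ has at most $(3k)^d$ values, which we call cells.

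For $\chi^2$, the predictor $U$ has $\Delta_{\rm sep}\le(3k)^d-1$ and $\Delta_{\rm suff}\le m/k^2$. Take the largest $k$ with $(3k)^d\le1+\xi$. If there is none, use the constant predictor, for which $\Delta_{\rm suff}\le d$.

For TV, draw an independent copy $X'$ of $X$ and toss a fair coin. Output $R=X'$ if the coin shows heads and $X'$ lies in the cell of $X$. Otherwise output $R=X$. Let
$$\gamma=\sum_jP(U=j)^2\ge(3k)^{-d}.$$
Posteriors in one cell are within TV distance $m/k$. By the triangle inequality and convexity,
$$\Delta_{\rm suff}(R)=\mathbb E\,\mathrm{TV}\big(S_X,\mathbb E[S_X|R]\big)\le2\,\mathbb E\,\mathrm{TV}(S_X,S_R)\le\gamma m/k.$$
For $x$ and $r$ in the same cell, both $P(R=r|x)$ and $P(R=r|y)$ are at least $\frac12P(X=r,Y=y)$. Therefore
$$1-\Delta_{\rm sep}(R)=\sum_{x,y,r}P(x,y)\min\{P(r|x),P(r|y)\}\ge\frac12\sum_{j,y}P(U=j,Y=y)^2\ge\frac\gamma{2m}.$$

Now use $R$ with probability $(3k)^{-d}/\gamma$ and the identity predictor otherwise, appending the choice to the output. Both deviations average under this operation, and the identity has $\Delta_{\rm suff}=0$ and $\Delta_{\rm sep}\le1$. We obtain
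$$1-\Delta_{\rm sep}\ge\frac{(3k)^{-d}}{2m},\qquad\Delta_{\rm suff}\le m\,k^{-d-1}.$$
For $\xi<1$, take the largest $k$ with $(3k)^{-d}/(2m)\ge1-\xi$, or the constant predictor if there is none. For $\xi=1$, use the identity.

**Lower bounds.** We use a volume argument, as in the Shannon lower bound of rate-distortion theory. Let $A=X$ be uniform on the probability vectors in $M^{-1}\mathbb Z^m$ whose coordinates are all at least $\frac1{2m}$, and let $P(Y|X=x)=x$. The integer $M$ is taken large after $\xi$ is fixed. Every $\ell_1$ ball of radius $\eta\ge1/M$ has probability $O(\eta^d)$.

Let $R$ satisfy $\Delta_{\rm sep}(R)\le\xi$, and put $Z=\|X-\mathbb E[X|R]\|_1$, viewed as a fixed function of $(X,R)$. Let $P$ be the joint law of $(X,R,Y)$ and let $Q(x,r,y)=P(y)P(x|y)P(r|y)$. Then $\Delta_{\rm sep}(R)=D_f[P\|Q]$. Since $P(x|y)\le2m\,P(x)$, there is a constant $C$, depending only on $d$, such that for all $\eta\ge1/M$,
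$$Q(Z\le\eta)\le C\eta^d,\qquad\mathbb E_Q\,e^{-Z^2/\eta^2}\le C\eta^d.$$
The second estimate follows, after enlarging $C$, by summing the first over the radii $\eta,2\eta,\dots$

For KL, choose $\eta$ with $C\eta^d=e^{-\xi-1}$. By (1), $\xi+\mathbb E_PZ^2/\eta^2\ge\xi+1$. Pinsker's inequality gives $\Delta_{\rm suff}\ge\frac12\mathbb E_PZ^2\ge\eta^2/2$.

For $\chi^2$, choose $C\eta^d=\frac1{4(1+\xi)}$. By the Cauchy-Schwarz inequality, $P(Z\le\eta)^2\le(1+\xi)\,Q(Z\le\eta)\le\frac14$. Hence $\Delta_{\rm suff}\ge\mathbb E_PZ^2\ge\eta^2/2$.

For TV with $\xi<1$, choose $C\eta^d=(1-\xi)/2$. Then $P(Z>\eta)\ge1-\xi-Q(Z\le\eta)\ge(1-\xi)/2$. Hence $\Delta_{\rm suff}=\frac12\mathbb E_PZ\ge\eta(1-\xi)/4$.

In each case, substituting the value of $\eta$ gives the stated order. ◀
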